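# EXACT ZERO-POOL DESIGN: WHEN GREEDY ACQUISITION ATTAINS THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When experiments are commissioned one at a time, what matters is the design held when the budget ends. The ZALMBIES rule for a categorical metadata lattice is known to be D-optimal at each cold-start step, but its accumulated design carries only a $1-1/e$ guarantee. We show that on a full lattice the accumulated design becomes exactly optimal. If the balanced design with $R$ samples per bin lends each bin at most $R$ effective samples, the rule arrives at precisely that design, under any tie-break and from any history contained in it. The constant in this condition cannot be improved. On any lattice, including one with missing bins, the log-determinant gap to the best exact design of size $N$ is $O(N^{-4})$, and no sequential rule has a better worst-case rate. On deep lattices with $m$ levels per dimension and prior weight $\gamma$, there is a transition at $\gamma^m=1+m\gamma$. Below it, the approximation ratio tends to one uniformly over all budgets. Above it, the same holds away from a single critical growth rate of the budget.

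## 1 INTRODUCTION

In prospective data collection each sample is an experiment, specified by a few categorical choices and paid for when it is run. A poor early choice cannot be exchanged for a better one later. A sequential rule therefore has to be judged against the design that a planner with the same budget would have fixed in advance.

Anonymous (2026) formalized this *zero-pool* setting and introduced ZALMBIES, which scores each bin of a metadata lattice against its effective sample size under a hierarchical ANOVA prior. Their Theorem 3 shows that, with constant value weights, every acquisition maximizes the one-step gain in log-determinant. Submodularity then gives the accumulated design a $1-1/e$ share of the optimal gain. Their Theorem 4 shows that the balanced design is optimal on a full lattice, and their Proposition 6 gives the limiting sampling proportions.

These results leave three questions open: (1) whether the rule ever reaches the optimal design; (2) how far from optimal it is when bins are missing; and (3) whether the factor $1-1/e$ reflects a real loss when most bins are still empty.

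Our contributions are as follows. **(i)** We prove that the rule reaches the balanced design exactly, once each bin's own count in that design is at least the strength it borrows (Theorems 2 and 3). The constant in this condition is best possible (Theorem 7). **(ii)** On every lattice we bound the gap to the best exact design by $O(N^{-4})$ (Theorem 4), which is the best rate a sequential rule can guarantee (Proposition 8). **(iii)** For arbitrary value weights we locate each count in an interval of length $1+O(1/N)$ (Proposition 5). **(iv)** On deep lattices we replace $1-1/e$ by $1-o(1)$, including at budgets exponentially smaller than the number of bins (Theorem 6).

## 2 RELATED WORK

**Greedy Log-Determinant Maximization** — With constant weights the rule is the sequential algorithm of Wynn (1970), whose classical guarantee is asymptotic. The factor $1-1/e$ is due to Nemhauser et al. (1978), and is also the guarantee in recent analyses of pivoting (Ipsen & Saibaba, 2026; Haddock et al., 2026). Sharma et al. (2015) improve it through curvature for Gaussian kernels. Curvature bounds return to $1-1/e$ as bins are replicated, since the gain of a late replicate vanishes. Our bounds tighten with replication.

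**Exact Optimal Design** — Optimality of balanced designs by symmetry is classical (Kiefer, 1975; Pukelsheim, 2006), and Toman (1994) derived exact Bayes-optimal factorial designs. For general candidates in dimension $d$, local search attains D-efficiency $1-O(d/N)$ (Madan et al., 2019). Rounding an optimal approximate design loses $O(N^{-2})$ for smooth criteria (Pukelsheim & Rieder, 1992; Pukelsheim, 2006). Our $O(N^{-4})$ bound compares with the integer optimum directly, for a rule that never learns $N$.

**Monotone Maps and Spectral Bounds** — The scaling comparison in Theorem 2 adapts a standard device for monotone concave maps (e.g., Yates, 1995) to an integer-valued greedy process. Theorem 6 uses two known types of lower bound on average posterior variance, due to Micchelli & Wahba (1981) and Opper & Vivarelli (1999). It also splits the spectrum into a head and a tail, as in Srinivas et al. (2010). We prove the forms we need.

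## 3 METHODOLOGY

We first fix the model, then describe how borrowed strength depends on the design, and finally compute the spectrum of a full lattice.

### 3.1 PROBLEM SETTING

**The lattice.** The model is that of Anonymous (2026). The attainable bins form a nonempty set $\mathcal K\subseteq\prod_{d=1}^D\{1,\dots,m_d\}$ with $m_d\ge2$. The lattice is *full* if equality holds. The encoding has one binary column for each assignment of levels to a subset of the dimensions, and $\mathbf x_k$ marks the assignments that agree with bin $k$. The prior precision $\mathbf\Lambda$ is diagonal. Its entry is $\gamma^{t-1}$ on a column naming $t\ge1$ dimensions and $\epsilon$ on the intercept, where $\gamma>1$ and $0<\epsilon\le\gamma^{-1}$. We write $L=\gamma^{D-1}$.

A design is a vector $\mathbf n\in\mathbb R_{\ge0}^{\mathcal K}$ of size $\sum_kn_k$, and it is *exact* if its entries are integers. Its information matrix, effective sample sizes and gain are

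$$\mathbf A(\mathbf n)=\mathbf\Lambda+\sum_kn_k\mathbf x_k\mathbf x_k^T,\qquad \alpha_k(\mathbf n)=\frac1{\mathbf x_k^T\mathbf A(\mathbf n)^{-1}\mathbf x_k},\qquad f(\mathbf n)=\log\frac{\det\mathbf A(\mathbf n)}{\det\mathbf\Lambda}.$$

**The rule.** Fix values $\hat U_k>0$ and an exponent $\beta>0$, and put $w_k=\hat U_k^{1/\beta}$. Starting from an exact design, the *history*, the rule repeatedly adds a sample to a bin maximizing $\hat U_k\alpha_k^{-\beta}$, that is, minimizing $\alpha_k/w_k$. All statements hold for every tie-break.

*Cold start* means empty history and constant weights. We write $\mathbf n^N$ for the cold-start design after $N$ steps, $f_N^*$ for the largest gain of an exact design of size $N$, and

$$\Delta_N=f_N^*-f(\mathbf n^N).$$

Inequalities between vectors are coordinatewise.

### 3.2 HOW BORROWED STRENGTH VARIES

The prior covariance of the bin means is

$$C_{jk}=\mathbf x_j^T\mathbf\Lambda^{-1}\mathbf x_k=\gamma\prod_{d}\bigl(1+\gamma^{-1}\mathbb 1[j_d=k_d]\bigr)+\epsilon^{-1}-\gamma. \tag{1}$$

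Each bin has a private column of precision $L$, so $\mathbf C\succeq\mathbf I/L$ and $\mathbf Q=\mathbf C^{-1}$ satisfies $\mathbf 0\prec\mathbf Q\preceq L\mathbf I$. Let $\mathbf\Sigma(\mathbf n)=(\mathbf Q+\operatorname{diag}\mathbf n)^{-1}$. The Woodbury and Sylvester identities give $\alpha_k=1/\Sigma_{kk}$ and $f(\mathbf n)=\log\det(\mathbf I+\mathbf C\operatorname{diag}\mathbf n)$. Thus $f$ is strictly concave with $\partial_kf=1/\alpha_k$, and

$$f(\mathbf n+\mathbf e_k)-f(\mathbf n)=\varphi(\alpha_k(\mathbf n)),\qquad\varphi(x)=\log(1+1/x). \tag{2}$$

Anonymous (2026) split $\alpha_k=n_k+b_k$ and showed that the *borrowed strength* $b_k$ is monotone and bounded. We also need its concavity and its sensitivity to other bins.

**Proposition 1** (Concavity and sensitivity of borrowing)**.** *The function $b_k(\mathbf n)=\alpha_k(\mathbf n)-n_k$ is independent of $n_k$, nondecreasing and concave, and $0<b_k\le Q_{kk}\le L$. If $\mathbf n\ge r\mathbf 1$ with $r>0$, and $\mathbf n'\le\mathbf n+u\mathbf 1$ is a design with $u\ge0$, then*

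$$b_k(\mathbf n')\le b_k(\mathbf n)+\frac{uL^2}{4r^2},\qquad b_k(\mathbf n)\ge Q_{kk}-\frac{L^2}{4r}. \tag{3}$$

*Proof.* The variational form of the Schur complement gives

$$b_k(\mathbf n)=\min_{\mathbf v:\,v_k=1}\Bigl\{\mathbf v^T\mathbf Q\mathbf v+\sum_{j\ne k}n_jv_j^2\Bigr\}.$$

This is a minimum of positive, nondecreasing affine functions that do not involve $n_k$. Taking $\mathbf v=\mathbf e_k$ gives $b_k\le Q_{kk}$.

Let $\mathbf z$ be column $k$ of $\mathbf Q$ without its diagonal entry. Since $\mathbf Q^2\preceq L\mathbf Q$, we have $\|\mathbf z\|^2\le Q_{kk}(L-Q_{kk})\le L^2/4$. Let $\mathbf B\succeq r\mathbf I$ be $\mathbf Q+\operatorname{diag}\mathbf n$ without row and column $k$. The minimum equals $Q_{kk}-\mathbf z^T\mathbf B^{-1}\mathbf z$, which gives the second bound. The minimizer has $\mathbf v_{-k}=-\mathbf B^{-1}\mathbf z$, of squared norm at most $L^2/(4r^2)$. Using it as a trial vector at $\mathbf n'$ gives the first. □

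Concavity and $b_k(\mathbf 0)>0$ imply

$$b_k(t\mathbf n)>t\,b_k(\mathbf n)\qquad(0\le t<1). \tag{4}$$

### 3.3 THE SPECTRUM OF A FULL LATTICE

On a full lattice, (1) is a Kronecker product plus a constant matrix. Hence $\mathbf Q$ has one eigenvalue for each $T\subseteq\{1,\dots,D\}$,

$$q_T=L\prod_{d\notin T}(1+m_d\gamma)^{-1},\qquad\text{with multiplicity }\prod_{d\in T}(m_d-1), \tag{5}$$

except that $1/q_\varnothing$ is increased by $|\mathcal K|(\epsilon^{-1}-\gamma)$. Let $q$ be an eigenvalue drawn uniformly, counting multiplicity. By symmetry $\mathbf\Sigma(R\mathbf 1)$ has constant diagonal, so

$$h(R):=\mathbb E\,\frac R{R+q}=\frac{R}{R+b_k(R\mathbf 1)}. \tag{6}$$

This increasing function is the share of a bin's effective sample size that comes from its own samples.

The D-, A-, E-, G- and V-criteria are the losses $-\log\det\mathbf A$, $\operatorname{tr}\mathbf A^{-1}$, $-\lambda_{\min}(\mathbf A)$, $\max_k\alpha_k^{-1}$ and $\sum_k\alpha_k^{-1}$. Each is convex in $\mathbf n$ and invariant under relabeling the levels. Averaging over relabelings shows that the constant design minimizes all five among real designs of a given size, as in Theorem 4 of Anonymous (2026).

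## 4 RESULTS

### 4.1 EXACT ATTAINMENT

The first theorem needs no symmetry and allows unequal weights.

**Theorem 2** (Exact attainment)**.** *On any lattice, let $\boldsymbol\nu$ be an exact design with $b_k(\boldsymbol\nu)\le\nu_k$ for all $k$, and let $w_k$ be proportional to $\alpha_k(\boldsymbol\nu)$. From every history $\mathbf n\le\boldsymbol\nu$, the rule reaches $\boldsymbol\nu$. Moreover, $\boldsymbol\nu$ is the unique maximizer of $f$ among designs with $\sum_kn_k/w_k\le\sum_k\nu_k/w_k$.*

*Proof.* Normalize $w_k=\alpha_k(\boldsymbol\nu)$. It suffices to show that in a state $\mathbf n\le\boldsymbol\nu$ with $\mathbf n\ne\boldsymbol\nu$, no bin with $n_k=\nu_k$ is selected. All entries of $\boldsymbol\nu$ are positive because $b_k>0$. Let $j$ minimize $n_j/\nu_j$, and call the minimum $t<1$. Then $t\boldsymbol\nu\le\mathbf n\le\boldsymbol\nu$. If $n_k=\nu_k$, monotonicity and (4) give

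$$\frac{\alpha_k(\mathbf n)}{w_k}>\frac{\nu_k+t\,b_k(\boldsymbol\nu)}{\nu_k+b_k(\boldsymbol\nu)}\ge\frac{1+t}2\ge\frac{t\nu_j+b_j(\boldsymbol\nu)}{\nu_j+b_j(\boldsymbol\nu)}\ge\frac{\alpha_j(\mathbf n)}{w_j},$$

where the two middle inequalities use the hypothesis on $\boldsymbol\nu$. So the rule strictly prefers $j$ to $k$.

For optimality, strict concavity gives $f(\mathbf n)<f(\boldsymbol\nu)+\sum_k(n_k-\nu_k)/w_k$ for every $\mathbf n\ne\boldsymbol\nu$. □

**Theorem 3** (Optimality of the accumulated design)**.** *Let the lattice be full and the weights constant. Let $R$ be an integer with $h(R)\ge1/2$, and let $N=R|\mathcal K|+s$ with $0\le s<|\mathcal K|$.*

(i) *From every history with at most $R$ samples per bin, the rule reaches $R\mathbf 1$. Its design of size $R|\mathcal K|$ is therefore exactly D-, A-, E-, G- and V-optimal.*

(ii) *The gap satisfies $\Delta_N\le s/(2R^2)$.*

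(iii) *If $h(R)\ge2/3$, every exact D-optimal design of size $N$ has all counts in $\{R,R+1\}$, and*

$$\Delta_N\le\frac s2\operatorname{Var}\frac1{R+q}\le\frac{sL^2}{8R^2(R+L)^2}.$$

*Proof.* *(i)* By (6), the design $\boldsymbol\nu=R\mathbf 1$ satisfies the hypothesis of Theorem 2, with constant $\alpha_k(\boldsymbol\nu)$. Optimality follows from Section 3.3.

*(ii)* Part (i) applies to both $R$ and $R+1$, so $\mathbf n^N=R\mathbf 1+\mathbf 1_S$ for a set $S$ of $s$ bins. Write $\mathbf\Sigma=\mathbf\Sigma(R\mathbf 1)$, and let $\sigma$ and $v$ be the mean and variance of $1/(R+q)$. By symmetry, $\Sigma_{kk}=\sigma$ and $\sum_{j\ne k}\Sigma_{jk}^2=v$ for every $k$.

For any set $S$ of size $s$, the eigenvalues $y_i\ge0$ of $\mathbf\Sigma_{SS}$ therefore satisfy $\sum_i(y_i-\sigma)=0$ and $\sum_i(y_i-\sigma)^2\le sv$. The gain from adding $S$ is $\sum_i\log(1+y_i)$. Since the second derivative of $\log(1+y)$ lies in $[-1,0]$,

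$$s\log(1+\sigma)-\frac{sv}2\le f(R\mathbf 1+\mathbf 1_S)-f(R\mathbf 1)\le s\log(1+\sigma). \tag{7}$$

Concavity gives $f_N^*\le f(R\mathbf 1)+s\sigma$. Hence $\Delta_N\le s(\sigma^2+v)/2\le s/(2R^2)$.

*(iii)* Suppose an exact design $\mathbf n$ of size $N$ has largest count $n_j=M$ and smallest count $n_k=r\le M-2$. Then $M>R$. Put $\bar b(x)=b_k(x\mathbf 1)$ and $\mathbf n'=\mathbf n-\mathbf e_j$. By monotonicity and (4),

$$\alpha_j(\mathbf n')-\alpha_k(\mathbf n')\ge M-1-r+\bar b(r)-\bar b(M)>(M-r)\Bigl(1-\frac{\bar b(M)}M\Bigr)-1. \tag{8}$$

Since $h(M)\ge2/3$, we have $\bar b(M)\le M/2$, and the right side is nonnegative. By (2), moving a sample from $j$ to $k$ strictly increases $f$. Every optimum thus has the form $R\mathbf 1+\mathbf 1_S$, and (7) gives $\Delta_N\le sv/2$. Finally, $1/(R+q)$ lies in an interval of length $L/(R(R+L))$, and $v$ is at most a quarter of its square. □

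*Remark* 1 (Size of the threshold). The condition $h(R)\ge1/2$ always holds for $R\ge L$, and often much earlier. At the default $\gamma=3$, formula (5) gives $h(2)\approx0.55$ on the $3\times5\times3\times2$ lattice of the SimGlucose and Sleep-EDF benchmarks, where $L=27$. On the $3\times3\times6\times5\times3$ MuJoCo lattice it gives $h(4)\approx0.52$, where $L=81$. Both thresholds fall within the budgets used by Anonymous (2026).

### 4.2 MISSING BINS AND UNEQUAL WEIGHTS

Without symmetry the optimum need not be balanced, but the rule still tracks it. In this subsection, $\mathbf n^{(k)}$ denotes the state just before the most recent selection of bin $k$.

**Theorem 4** (Fourth-order gap on every lattice)**.** *On any lattice, suppose $r:=N/|\mathcal K|-2L-2\ge2L$. Then $\mathbf n^N$ differs from every exact D-optimal design of size $N$ by at most one sample in each bin, and*

$$\Delta_N\le\frac{3|\mathcal K|L^2}{8r^4}.$$

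*If $Q_{jj}-Q_{kk}\notin\mathbb Z$ for all $j\ne k$, then $\mathbf n^N$ is the unique exact D-optimal design for every sufficiently large $N$.*

*Proof.* Write $\mathbf n=\mathbf n^N$, let $\mathbf n^*$ be optimal, and put $\theta=L^2/(4r^2)\le1/16$.

*All counts are large.* A selected bin has a count at most $L$ above any other, since $0<b_k\le L$. Greedy counts therefore differ by at most $L+1$. It follows that $\mathbf n\ge(r+L+1)\mathbf 1$ and $\mathbf n^{(k)}\ge r\mathbf 1$.

No transfer of one sample improves $\mathbf n^*$. So whenever $n_k^*\ge1$, (2) gives

$$\alpha_k(\mathbf n^*)-1=\alpha_k(\mathbf n^*-\mathbf e_k)\le\alpha_j(\mathbf n^*-\mathbf e_k)\le\alpha_j(\mathbf n^*). \tag{9}$$

The counts of $\mathbf n^*$ thus also differ by at most $L+1$, and $\mathbf n^*\ge r\mathbf 1$.

*The greedy design nearly satisfies (9).* Fix $k$, and let $u$ be the largest entry of $\mathbf n-\mathbf n^{(k)}$. If $u\ge2$, it is attained at some $j\ne k$. The greedy choices at $\mathbf n^{(k)}$ and $\mathbf n^{(j)}$, together with (3), give

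$$\alpha_k(\mathbf n^{(k)})+u-1\le\alpha_j(\mathbf n^{(k)})+u-1\le\alpha_j(\mathbf n^{(j)})\le\alpha_k(\mathbf n^{(j)})\le\alpha_k(\mathbf n^{(k)})+1+\theta u.$$

Hence the integer $u$ is at most $2$. Using (3) again, for all $j$ and $k$,

$$\alpha_k(\mathbf n)-1\le\alpha_k(\mathbf n^{(k)})+2\theta\le\alpha_j(\mathbf n)+2\theta. \tag{10}$$

*The two designs are adjacent.* Suppose $\mathbf n\ne\mathbf n^*$. Let $u_1\ge1$ be the largest entry of $\mathbf n-\mathbf n^*$, attained at $k$, and let $u_2\ge1$ be the largest entry of $\mathbf n^*-\mathbf n$, attained at $j$. By (3),

$$\alpha_k(\mathbf n)-\alpha_k(\mathbf n^*)\ge u_1-\theta u_2,\qquad\alpha_j(\mathbf n^*)-\alpha_j(\mathbf n)\ge u_2-\theta u_1.$$

Adding these and using (9) and (10) gives $(1-\theta)(u_1+u_2)\le2+2\theta$. So $u_1=u_2=1$.

*Conclusion.* Write $\mathbf n=\mathbf p+\mathbf 1_S$ and $\mathbf n^*=\mathbf p+\mathbf 1_{S^*}$, with $S$ and $S^*$ disjoint and of equal size. By (2) and monotonicity,

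$$\Delta_N\le\sum_{j\in S^*}\varphi(\alpha_j(\mathbf p))-\sum_{k\in S}\varphi(\alpha_k(\mathbf n)-1).$$

For $k\in S$ and $j\in S^*$, (10) and (3) give $\alpha_k(\mathbf n)-1\le\alpha_j(\mathbf p)+3\theta$. On $[r,\infty)$ we have $-r^{-2}\le\varphi'<0$. Matching $S$ with $S^*$ gives at most $|\mathcal K|/2$ pairs, each contributing at most $3\theta/r^2$. This proves the bound.

For such a pair we also have $\alpha_k(\mathbf p)\le\alpha_j(\mathbf p)+3\theta$, while (9) and (3) give $\alpha_j(\mathbf p)\le\alpha_k(\mathbf p)+\theta$. By (3), $Q_{jj}-Q_{kk}$ then lies within $3\theta+L^2/(4r)$ of an integer. Under the last hypothesis this is impossible for large $N$. □

*Remark* 2 (The rule can beat balance). If $Q_{jj}>Q_{kk}+1$, then by (2) and (3) moving one sample of $R\mathbf 1$ from $j$ to $k$ gains order $R^{-2}$. Equal allocation then has a gap of at least that order, against $O(R^{-4})$ for the rule.

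**Proposition 5** (Counts under arbitrary weights)**.** *On any lattice, with any weights and history, let $\mathbf n$ be a state reached after the rule has selected every bin. Put $\ell=\min_k\alpha_k(\mathbf n)/w_k$, and suppose $r:=\ell\,w_{\min}-2L-1>0$. Then for every $k$,*

$$0\le n_k-(w_k\ell-Q_{kk})\le1+\frac{L^2}{4r}.$$

*Proof.* The lower bound is $w_k\ell\le\alpha_k(\mathbf n)\le n_k+Q_{kk}$.

Let $\ell_k=\alpha_k(\mathbf n^{(k)})/w_k$. This was the smallest ratio when $k$ was last selected, so $\ell_k\le\ell$. Also $w_k\ell_k\ge n_k-1\ge w_k\ell-L-1$. Every entry of $\mathbf n^{(k)}$ is therefore at least $w_{\min}\ell_k-L\ge r$. Now (3) gives $n_k-1+Q_{kk}-L^2/(4r)\le w_k\ell_k\le w_k\ell$. □

Summing over $k$ gives $n_k=Nw_k/\sum_jw_j+O(1)$, where $N$ is the size of $\mathbf n$. At $\beta=1$ the leading term is the Neyman-type limit of Anonymous (2026). The proposition identifies the correction to it: each bin is credited with $Q_{kk}$ samples, and the remainder is rounded up.

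### 4.3 ALL BUDGETS ON DEEP LATTICES

We now include budgets that leave most bins empty. Take the full lattice with all $m_d=m$, fix $m$, $\gamma$ and $\epsilon$, and let $D\to\infty$. Put

$$a=1+m\gamma,\qquad\kappa=\log\gamma-\frac{\log a}m.$$

An eigenvalue with $|T|=t$ in (5) is said to have *tier* $t$. There are $\mu_t=\binom Dt(m-1)^t$ of these. By the law of large numbers, $D^{-1}\log q\to\kappa$ in probability. Note that $\kappa<0$ exactly when $\gamma^m<1+m\gamma$. Define

$$H(x)=-x\log x-(1-x)\log(1-x)+x\log(m-1),\qquad P(x)=H(x)+(1-x)\log a-\log(m\gamma).$$

The function $H$ increases on $[0,1-1/m]$, up to $\log m$. The function $P$ is strictly concave, with $P(0)>0$ and $P(1-1/m)=-\kappa$. When $\kappa>0$ it has a unique zero $x_c\in(0,1-1/m)$, and we set $\rho_c=H(x_c)$.

**Theorem 6** (The approximation ratio tends to one)**.**

(i) *If $\kappa<0$, then $f(\mathbf n^N)/f_N^*\to1$ uniformly over all $N\ge1$.*

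(ii) *If $\kappa>0$, then for each $\eta>0$ the same holds uniformly over all $N$ with $|D^{-1}\log N-\rho_c|\ge\eta$.*

*Proof.* Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\mathbf C/|\mathcal K|$, and put

$$\Phi(t)=\sum_i\log(1+tc_i),\qquad V=\Phi',\qquad\tau_t=\sum_{i>t}c_i.$$

The constant design of size $t$ has gain $\Phi(t)$ and average variance $\operatorname{tr}\mathbf\Sigma/|\mathcal K|=V(t)$.

*Spectral bounds.* An exact design $\mathbf n$ of size $t$ has average variance at least $V(t)$, by Section 3.3. Its average variance is also at least $\tau_t$, by Weyl's inequalities, because $\mathbf C-\mathbf\Sigma(\mathbf n)$ has rank at most $t$. The rule selects a bin of largest variance, so

$$f(\mathbf n^N)\ge\sum_{t=0}^{N-1}\log\bigl(1+\max\{V(t),\tau_t\}\bigr). \tag{11}$$

For an exact design of size $N$, the matrix $\mathbf C\operatorname{diag}\mathbf n$ has at most $N$ nonzero eigenvalues, all positive. For $\zeta\ge1$ this gives $f(\mathbf n)\le N\log\zeta+f(\mathbf n/\zeta)$, and hence

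$$f_N^*\le N\log\zeta+\Phi(N/\zeta). \tag{12}$$

*An additive bound.* Fix $\delta\in(0,1)$ and let $i\le N\le(1-\delta)|\mathcal K|$. Let $t$ be the tier of $c_i$. Tiers $t,\dots,D$ hold at least $\delta|\mathcal K|$ eigenvalues, so $t<D$ for large $D$.

The sequence $\mu_t$ is log-concave. If $\mu_{t+1}\ge\mu_t$, then $i\le D\mu_{t+1}$. Otherwise $\mu_t\ge\delta|\mathcal K|/(D+1)$, and $\mu_{t+1}\ge\mu_t/D$. For large $D$, each eigenvalue of tier $t+1$ is at least $c_i/(2a)$, the factor 2 covering the intercept. In both cases,

$$ic_i\le\Gamma\tau_{i-1},\qquad\Gamma=2aD(D+1)/\delta.$$

Take $\zeta=1+\tau_N$ in (12), and use $\log(1+y)\le y$ for the terms with $i>N$. This yields

$$f_N^*\le N+\sum_{i\le N}\log(1+\tau_N+Nc_i)\le N+\sum_{i\le N}\log\Bigl[(1+\tau_{i-1})(1+\Gamma)\frac Ni\Bigr].$$

Since $\sum_{i\le N}\log(N/i)\le N$, comparison with (11) gives

$$\Delta_N\le N\bigl(2+\log(1+\Gamma)\bigr)=O(N\log D). \tag{13}$$

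*Proof of (i).* All but $o(|\mathcal K|)$ eigenvalues of $\mathbf C$ exceed $e^{|\kappa|D/2}$. For $N\le N':=\lfloor(1-\delta)|\mathcal K|\rfloor$ we thus have $\tau_N\ge\frac\delta2e^{|\kappa|D/2}$. Then (11) gives $f(\mathbf n^N)=\Omega(ND)$, and the ratio tends to one by (13).

By diminishing returns, some sample can be deleted from any exact design of size $N$ at a loss of at most $1/N$ of its gain. So $f_N^*/N$ is nonincreasing. For $N'<N<|\mathcal K|$ the ratio is therefore at least $(N'/N)f(\mathbf n^{N'})/f^*_{N'}\ge1-\delta-o(1)$.

For $N\ge|\mathcal K|$ we have $h(1)\to1$, so Theorem 3(ii) gives $\Delta_N\le|\mathcal K|/2$, while $f(\mathbf n^N)=\Omega(|\mathcal K|D)$. Letting $\delta\to0$ proves (i).

*Proof of (ii).* By Stirling's formula, uniformly in $x$, tier $\lfloor xD\rfloor$ holds $e^{H(x)D+o(D)}$ of the $c_i$, and their sum is $e^{P(x)D+o(D)}$.

If $N\le e^{(\rho_c-\eta)D}$, fix $x<x_c$ with $H(x)>\rho_c-\eta$. That tier holds at least $2N$ eigenvalues for large $D$, so $\tau_N\ge e^{P(x)D+o(D)}$ with $P(x)>0$. Then (11) and (13) apply as before.

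If $N\ge e^{(\rho_c+\eta)D}$, fix $x_c<x_1<x_2<1-1/m$ with $(x_2-x_c)\log a<\eta$. The eigenvalues in tier $\lfloor x_2D\rfloor$ have exponent $P(x_2)-H(x_2)=-\rho_c-(x_2-x_c)\log a$, so they exceed $1/N$. Therefore $\Phi(N)\ge e^{H(x_2)D+o(D)}$.

Put $t_0=e^{\rho_0D}$ with $H(x_1)<\rho_0<H(x_2)$. Tiers up to $x_1D$ contribute at most $e^{H(x_1)D+o(D)}$ to $\Phi(t_0)$, since each term is $O(D)$. The other tiers contribute at most $t_0e^{P(x_1)D+o(D)}$, and $P(x_1)<0$. So $\Phi(t_0)=o(t_0)$, and $t_0=o(\Phi(N))$. In particular $t_0<N$, and $V(t_0)\le\Phi(t_0)/t_0\to0$. Since $V$ is decreasing, (11) gives

$$f(\mathbf n^N)\ge\int_{t_0}^N\log(1+V(t))\,dt\ge\frac{\Phi(N)-\Phi(t_0)}{1+V(t_0)}=(1-o(1))\,\Phi(N).$$

Finally, $f_N^*\le\Phi(N)$ by (12). □

## 5 DISCUSSION

The share $h(R)$ can be computed from (5) before any experiment is run. Once it reaches one half, an uneven pilot study with at most $R$ samples per bin leaves no trace in the design at budget $R|\mathcal K|$. App. A shows that one half cannot be lowered, and that the sign of $\kappa$ decides whether exact attainment holds from the first pass or needs exponentially many passes.

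The results have limits. The lower bounds of Theorem 7 use adversarial histories, and a cold-start trajectory may balance earlier. Theorem 6 covers neither $\kappa=0$ nor budgets $e^{\rho_cD+o(D)}$, and we do not know whether the ratio tends to one at those budgets. We also do not improve on $1-1/e$ at small budgets on an arbitrary lattice with missing bins. All statements concern the linear surrogate with fixed weights, and none bounds the error of a downstream model.

## 6 CONCLUSIONS

On a full metadata lattice, stepwise D-optimal acquisition builds an exactly optimal design at every complete pass, once own samples outweigh borrowed strength. At other large budgets, and on lattices with missing bins, its gap is $O(N^{-4})$. Neither the constant in the first statement nor the exponent in the second can be improved. On deep lattices the rule is also asymptotically optimal at sparse budgets, outside the critical cases above.

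## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and none depends on numerical computation.

## A SHARPNESS OF THE GUARANTEES

We show first that the threshold of Theorem 3 is sharp, and then that the exponent of Theorem 4 is.

### A.1 WHEN EXACT ATTAINMENT FAILS

We use the setting of Section 4.3, with constant weights. Call $R$ *absorbing* if the rule reaches $R\mathbf 1$ from every history $\mathbf n\le R\mathbf 1$, under every tie-break. Let $R^\star$ be the least positive integer such that all $R\ge R^\star$ are absorbing. To show that $R$ is not absorbing, it suffices to find a history below $R\mathbf 1$ in which some bin with count $R$ has larger variance than every bin with a smaller count.

**Theorem 7** (Sharp threshold for attainment)**.**

(i) *As $D\to\infty$, $D^{-1}\log R^\star\to\max\{\kappa,0\}$. If $\kappa<0$, then $R^\star=1$ for large $D$.*

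(ii) *Let $m=2$ and $\bar q=\gamma^{D-1}a^{-D/2}$. Then $R^\star\le\lceil\bar q\rceil$ for every $D$. If $\gamma>1+\sqrt2$, then $R=\lfloor\bar q/(4\sqrt{aD})\rfloor$ is not absorbing for large $D$, although $h(R)\to1/2$. Thus Theorem 3(i) is false with any constant smaller than $1/2$.*

*Proof.* Write $q_t$ for the tier-$t$ eigenvalue of $\mathbf Q$, and put $\mathbf\Sigma=\mathbf\Sigma(R\mathbf 1)$ and $\sigma=\Sigma_{kk}$.

*(i)* If $R\ge e^{(\kappa+\eta)D}$ with $\eta>0$, then $h(R)\to1$. Theorem 3 gives both upper bounds.

For the lower bound let $\kappa>0$. Fix $x<1-1/m$ close enough to $1-1/m$ that $0<H'(x)<\log a$ and $\kappa_x:=\log\gamma-(1-x)\log a>0$. Put $R=\lceil q_{\lfloor xD\rfloor}\rceil=e^{\kappa_xD+o(D)}$. If bins $j$ and $k$ differ on the set $I$ of dimensions, the spectral decomposition gives

$$\Sigma_{jk}=\frac1{|\mathcal K|}\sum_T\frac{(m-1)^{|T|}}{R+q_T}\Bigl(\frac{-1}{m-1}\Bigr)^{|T\cap I|}.$$

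So $\Sigma_{jk}/\sigma$ is the expectation of the last factor under an exchangeable law on $T$. This law gives $|T|=t$ a weight proportional to $\mu_t/(R+q_t)$. At $t=yD$ that weight has exponent $H(y)-(y-x)_+\log a$, up to a constant, and this is uniquely maximized at $y=x$. Thus $|T|/D\to x$ in probability, and for fixed $|I|$,

$$\Sigma_{jk}/\sigma\to\vartheta^{|I|},\qquad\vartheta=1-\frac{mx}{m-1}\in(0,1).$$

Fix an integer $s>1+\vartheta^{-2}$ and a bin $k$. Let $S$ consist of $s$ bins, each differing from $k$ in a single dimension, with these dimensions distinct. By Woodbury,

$$\mathbf\Sigma(R\mathbf 1-\mathbf 1_S)=\mathbf\Sigma+\mathbf\Sigma_{\cdot S}(\mathbf I-\mathbf\Sigma_{SS})^{-1}\mathbf\Sigma_{S\cdot},$$

where $\|\mathbf\Sigma_{SS}\|\le1/R\to0$. The variance rises by $\sigma^2(s\vartheta^2+o(1))$ at $k$, and by $\sigma^2(1+(s-1)\vartheta^4+o(1))$ at each bin of $S$. The difference of the coefficients is $(1-\vartheta^2)((s-1)\vartheta^2-1)>0$. So $R$ is not absorbing for large $D$. Letting $x\uparrow1-1/m$ gives $\kappa_x\to\kappa$.

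*(ii)* We have $q_t=\bar q\,a^{t-D/2}$ for $t\ge1$. The eigenvalue $q_0$ is at most $\bar q\,a^{-D/2}$, and at least half of that for large $D$. Pairing tiers $t$ and $D-t$ gives $h(\bar q)\ge1/2$, which proves the upper bound.

Now let $\gamma>1+\sqrt2$, so that $R$ grows exponentially in $D$. Identify bins with $\{\pm1\}^D$, let $\chi_T(j)=\prod_{i\in T}j_i$, and put $p_T=R/(R+q_T)$. Then $R\Sigma_{jk}=2^{-D}\sum_Tp_T\chi_T(j)\chi_T(k)$. The matrix $G_{jk}=(R\Sigma_{jk})^2$ therefore satisfies

$$\mathbf G\chi_U=g_{|U|}\chi_U,\qquad g_{|U|}=2^{-D}\sum_Tp_T\,p_{T\triangle U}.$$

Since $\log(\bar q/R)=O(\log D)$, we have $p_T\to1$ uniformly for $|T|\le D/2-D^{1/4}$, and $p_T\to0$ uniformly for $|T|\ge D/2+D^{1/4}$. The central limit theorem gives $h(R)\to1/2$ and $g_1\to1/2$.

If $|U|\ge D-1$, then $|T|+|T\triangle U|\ge D-1$, and at most one of the two sets is empty. Hence

$$p_T\,p_{T\triangle U}\le\frac{R^2}{q_T\,q_{T\triangle U}}\le\frac{2aR^2}{\bar q^{\,2}}\le\frac1{8D},$$

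so $D(g_D+g_{D-1})\le1/4$.

Let $d(j)$ count the negative coordinates of $j$. Remove $\delta_j=D-d(j)$ samples from each bin with $d(j)$ odd, and none from the others. Equivalently, $\boldsymbol\delta=\frac14(1-\chi_{\{1,\dots,D\}})(D+\sum_i\chi_{\{i\}})$. Writing $d=d(j)$,

$$4(\mathbf G\boldsymbol\delta)_j=Dg_0+(D-2d)g_1-(-1)^d\bigl[Dg_D+(D-2d)g_{D-1}\bigr].$$

The value at $d=0$ exceeds the value at any odd $d$ by at least $2g_1-2D(g_D+g_{D-1})\ge\frac12-o(1)$.

Since $\|\mathbf\Sigma\|\le1/R$ and $0\le\delta_j\le D$, the Neumann series gives

$$\Sigma_{jj}(R\mathbf 1-\boldsymbol\delta)=\sigma+R^{-2}(\mathbf G\boldsymbol\delta)_j+O(D^2R^{-3}).$$

The error is $o(R^{-2})$, uniformly in $j$. The bin with $d=0$ has count $R$, and its variance exceeds that of every bin with a smaller count. □

### A.2 NO SEQUENTIAL RULE HAS A BETTER RATE

A rule that does not know its final budget produces nested designs. Nesting alone can force a gap of order $N^{-4}$.

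**Proposition 8** (The exponent four is optimal)**.** *On the full $2\times2\times2$ lattice, for all admissible $\gamma$ and $\epsilon$, there is $c>0$ with the following property. For large $R$, if $\mathbf n\le\mathbf n'$ are exact designs of sizes $8R+2$ and $8R+4$, then one of them has gain at least $cR^{-4}$ below the optimum for its size.*

*Proof.* Suppose one of the designs has two counts differing by at least two. For $R\ge4L$ the right side of (8) is at least $1/2$, and the emptiest bin has effective sample size at most $R+L$. By convexity of $\varphi$, one transfer gains at least $\varphi(R+L)-\varphi(R+L+\frac12)$, which has order $R^{-2}$.

Otherwise the designs are $R\mathbf 1+\mathbf 1_S$ and $R\mathbf 1+\mathbf 1_{S'}$, with $S\subset S'$ of sizes 2 and 4. For $j\ne k$ we have $\Sigma_{jk}(R\mathbf 1)=-Q_{jk}R^{-2}+O(R^{-3})$. For any set $W$ of bins, with $\sigma=\Sigma_{kk}(R\mathbf 1)$, it follows that

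$$f(R\mathbf 1+\mathbf 1_W)-f(R\mathbf 1)=|W|\log(1+\sigma)-R^{-4}\sum_{\{j,k\}\subseteq W}Q_{jk}^2+O(R^{-5}).$$

It remains to show that $S$ and $S'$ cannot both minimize the sum over pairs.

Inverting (1), bins at Hamming distance $d$ have

$$Q_{jk}=\frac{\gamma^2}{(1+2\gamma)^3}\bigl[(1+\gamma)^{3-d}(-\gamma)^d-\xi\bigr],$$

where $0\le\xi<1/8$ accounts for the intercept. For $d=1,2,3$ the brackets have absolute values

$$z_1=\gamma(1+\gamma)^2+\xi,\qquad z_2=\gamma^2(1+\gamma)-\xi,\qquad z_3=\gamma^3+\xi.$$

These satisfy $z_1>z_2>z_3$ and $z_1z_3\ge z_2^2$. The minimizing pairs are therefore the antipodal ones.

Every other bin lies at distances 1 and 2 from the members of an antipodal pair. Up to the common factor, a four-element set containing such a pair thus has sum at least $2(z_1^2+z_2^2+z_3^2)>6z_2^2$. The four bins of even parity have sum exactly $6z_2^2$. So if $S$ is a minimizer, $S'$ is not. □
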